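# On Φ-Equilibria in Non-Concave Games: A Proof with a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Daskalakis, Luo, Wei and Zheng proved that Φ-equilibria can be learned efficiently in any game with bounded utilities, provided each player has finitely many strategy modifications. Their proof splits the regret into two terms. The first is bounded by the regret theorem for Hedge, and the second by a distribution on an exponentially large tree together with the Hoeffding–Azuma inequality.

We prove the same theorem, for the same algorithm, by estimating one moment of Hedge's normalizing constant. The argument needs no regret decomposition, no tree, no regret theorem for Hedge and no martingale concentration theorem. Its only probabilistic inequalities are those of Jensen and Markov. When there are at least two modifications, it also lowers the constant in the regret bound from 8 to 4.

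## 1 Introduction

From the minimax theorem [Neu28] to Rosen's existence theorem [Ros65], equilibrium theory has relied on each player's utility being concave in that player's own strategy. When strategies are the weights of neural networks, this assumption fails, and pure Nash equilibria can disappear with it.

The Φ-equilibria of Greenwald and Jafari [GJ03] ask only for stability against a prescribed set Φ of strategy modifications. Stoltz and Lugosi [SL07] showed how to learn them without concavity, at the price of solving a fixed-point problem over distributions in every round. Cai, Daskalakis, Luo, Wei and Zheng [CDL+24, Theorem 2] removed that price for finite Φ. Their learner runs Hedge [FS97] over Φ and plays a random point of a short random walk.

Their analysis treats Hedge and the random walk separately. Each half ends by invoking a theorem whose own proof is an exponential-moment calculation.

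> **Question:** *Can a single calculation replace both halves?*

### 1.1 Contributions

It can. The normalizing constant of Hedge bounds the realized Φ-regret. Its growth in one round is an average over a random modification, and that modification can be read as the next step of the learner's walk.

> **Contribution:** We give a self-contained proof that the algorithm of [CDL+24] has Φ-regret $O\big(\sqrt{T(\log|\Phi|+\log(1/\beta))}\big)$ with probability at least $1-\beta$ (Theorem 1). The strategy set and the bounded rewards are arbitrary, the adversary may be adaptive, and the algorithm does not know $\beta$. The running-time and equilibrium guarantees follow.

The proof of the regret bound consists of displays (3)–(6). Table 1 compares it with the original.

**Table 1:** Ingredients of the two proofs.

| Task | [CDL+24] | This paper |
|---|---|---|
| Quantities to control | Two parts of the regret | One potential |
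| Approximate stationarity | Measure on a tree, a sampling claim, cancellation by levels | One telescoping sum, (4) |
| Competing with Φ | Regret theorem for Hedge | One moment bound, (5) |
| High probability | Hoeffding–Azuma inequality | The same bound (5), and Markov's inequality |

Two of the ideas are borrowed. Telescoping along a trajectory is the expected fixed point argument of Zhang, Anagnostides, Farina and Sandholm [ZAFS24]. Deriving a high-probability bound from a potential on realized regrets was done for external regret by Luo and Schapire [LS14]. We join the two, and we raise the potential to a suitable power so that one learning rate gives the stated bound for every $\beta$.

We treat the finite-Φ theorem, which is the first main result of [CDL+24]. Their results on local modifications and on hardness are separate from it and are not reproved here. Appendix A discusses earlier work in more detail.

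## 2 Preliminaries

Logarithms are natural. We use $1+z\le e^z$ for all $z$, and $e^z\le 1+z+z^2$ for $|z|\le1$. The latter holds because $\sum_{j\ge2}1/j!<1$.

**Games.** Each player $i\in[n]$ has a nonempty strategy set $\mathcal X_i$, a utility $u_i:\prod_j\mathcal X_j\to[0,1]$, and a finite nonempty set $\Phi^{\mathcal X_i}$ of maps $\mathcal X_i\to\mathcal X_i$, called *strategy modifications*. We assume no convexity or continuity.

**Definition 1 (Φ-equilibrium [GJ03, SL07]).** A distribution $\sigma$ over strategy profiles is an *$\varepsilon$-approximate Φ-equilibrium*, where $\Phi=\prod_i\Phi^{\mathcal X_i}$, if
$$
\mathbb E_{x\sim\sigma}\big[u_i(\phi(x_i),x_{-i})-u_i(x)\big]\le\varepsilon
\qquad\text{for all } i\in[n],\ \phi\in\Phi^{\mathcal X_i}.
$$

**Online Learning and Φ-regret.** In each round $t\in[T]$, a learner plays $x^t\in\mathcal X$ and then gains access to a reward function $u^t:\mathcal X\to[0,1]$. The function $u^t$ may be random and may depend on all earlier rounds. The random choices that the learner makes in round $t$ are independent of the earlier rounds and of $u^t$.

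**Definition 2 (Φ-regret).** For a finite set Φ of maps $\mathcal X\to\mathcal X$, let
$$
r^t(\phi):=u^t(\phi(x^t))-u^t(x^t)\in[-1,1],
\qquad
\mathrm{Reg}^T_\Phi:=\max_{\phi\in\Phi}\sum_{t=1}^T r^t(\phi).
$$

In running times, we charge one unit for a real-number operation, for drawing a uniform random number, and for evaluating a modification or a reward.

## 3 Tractable Φ-Equilibrium for Finite Φ via a Single Potential

The following is the algorithm of [CDL+24, Algorithms 1 and 2], with Hedge written out.

> **Algorithm 1** ([CDL+24]).
>
> **Input:** a strategy $x_{\rm root}\in\mathcal X$, an integer $h\ge1$, a learning rate $\eta$.
>
> In each round $t=1,\dots,T$:
>
> 1. Let $p^t$ be the distribution on Φ with $p^t(\phi)\propto\exp\big(\eta\sum_{s<t}u^s(\phi(x^s))\big)$.
> 2. Set $y_1=x_{\rm root}$ and $y_{k+1}=\phi_k(y_k)$ for $1\le k<h$, where the $\phi_k\sim p^t$ are independent.
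> 3. Play $x^t=y_K$ for an independent uniform $K\in[h]$, and observe $u^t(\phi(x^t))$ for every $\phi\in\Phi$.

Only finitely many strategies can ever be played or evaluated, so $\mathcal X$ needs no measurable structure.

**Theorem 1** (cf. [CDL+24, Theorem 2]). *Let $\mathcal X$ be any nonempty set, let Φ be a finite nonempty set of maps $\mathcal X\to\mathcal X$, and let $\beta\in(0,1)$. Against any rewards $u^1,\dots,u^T:\mathcal X\to[0,1]$, chosen as in Section 2, Algorithm 1 has the following guarantees.*

1. *For every $\eta>0$ and $h\ge1$, with probability at least $1-\beta$,*
$$
\mathrm{Reg}^T_\Phi\le\frac{\log|\Phi|}{\eta}+\frac Th+\eta T+2\sqrt{T\log(1/\beta)}. \tag{1}
$$

2. *Let $\eta=\sqrt{(\log|\Phi|)/T}$ and $h=\lceil\sqrt T\rceil$. If $|\Phi|=1$, assume $\beta\le0.97$. Then, with probability at least $1-\beta$,*
$$
\mathrm{Reg}^T_\Phi\le 8\sqrt{T\big(\log|\Phi|+\log(1/\beta)\big)}. \tag{2}
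$$
*If $|\Phi|\ge2$ or $\beta\le1/2$, the constant 8 can be replaced by 4. Each round takes time $O\big(|\Phi|+\sqrt T\log(2|\Phi|)\big)$, which is $O(\sqrt T|\Phi|)$.*

3. *Suppose every player of a game runs the algorithm with the parameters of item 2 and independent randomness. If $\varepsilon>0$ and*
$$
T\ge\frac{16}{\varepsilon^2}\log\frac{2n\max_i|\Phi^{\mathcal X_i}|}{\beta},
$$
*then, with probability at least $1-\beta$, the empirical distribution of play is an $\varepsilon$-approximate Φ-equilibrium.*

**Remark 1 (a single modification).** The statement in [CDL+24] places no restriction on $\beta$ when $|\Phi|=1$, but one is necessary. Take $\mathcal X=\{0,1\}$, $x_{\rm root}=0$, $u^t(x)=x$, and the single map $\phi\equiv1$. The regret is binomial with parameters $T$ and $1/h$, so $\mathrm{Reg}^T_\Phi/\sqrt T\to1$ in probability. Hence (2) fails for large $T$ whenever $\beta>e^{-1/64}\approx0.984$. For $|\Phi|=1$, the last inequality in the original regret calculation requires $\beta<0.964$. Item 2 therefore covers every case that the original proof establishes.

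**High-level ideas.** We track the average $W^t$ of the exponentiated regrets. In round $t$ it is multiplied by $\mathbb E_{\phi\sim p^t}[e^{\eta r^t(\phi)}]$. For $\phi\sim p^t$, the number $r^t(\phi)$ is the gain in reward along a uniformly chosen step of the walk. The gains along $h$ steps add up to at most 1, so $W^t$ grows slowly in expectation.

Applying Markov's inequality to $W^T$ itself would give a bound linear in $\log(1/\beta)$. To get the square root in (2), we apply it to a higher power of $W^T$. By Jensen's inequality, this amounts to using a larger learning rate in the analysis while leaving the algorithm unchanged.

### 3.1 Proof of Theorem 1

Define
$$
W^t:=\frac1{|\Phi|}\sum_{\phi\in\Phi}\exp\Big(\eta\sum_{s\le t}r^s(\phi)\Big),\qquad W^0=1.
$$
The term $u^s(x^s)$ does not depend on $\phi$, so $p^t(\phi)\propto\exp\big(\eta\sum_{s<t}r^s(\phi)\big)$. Therefore
$$
\frac{W^t}{W^{t-1}}=\mathbb E_{\phi\sim p^t}\big[e^{\eta r^t(\phi)}\big],
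\qquad\text{while}\qquad
W^T\ge\frac{\exp(\eta\,\mathrm{Reg}^T_\Phi)}{|\Phi|}. \tag{3}
$$
Put $\lambda:=\eta+\sqrt{\log(1/\beta)/T}$. The right side of (1) is at least $\lambda T$ and the regret is at most $T$, so we may assume $\lambda\le1$.

**I: One round.** Condition on the earlier rounds and on $u^t$. This fixes $p^t$ and $W^{t-1}$. Let $\mathbb E_t$ denote the average over the walk, the index $K$, and an independent $\phi\sim p^t$. Extend the walk by one more step, to $y_{h+1}$. Since each $\phi_k$ has law $p^t$ and is independent of $y_k$, the pair $(x^t,\phi(x^t))$ has the same law as $(y_K,y_{K+1})$. Hence
$$
\mathbb E_t\big[r^t(\phi)\big]
=\frac1h\sum_{k=1}^h\mathbb E_t\big[u^t(y_{k+1})-u^t(y_k)\big]
=\frac{\mathbb E_t[u^t(y_{h+1})-u^t(y_1)]}{h}\le\frac1h. \tag{4}
$$
Now use (3) with Jensen's inequality for the convex function $z\mapsto z^{\lambda/\eta}$, and then $e^z\le1+z+z^2$ with (4):
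$$
\mathbb E_t\Big[\big(W^t/W^{t-1}\big)^{\lambda/\eta}\Big]
\le\mathbb E_t\big[e^{\lambda r^t(\phi)}\big]
\le1+\frac\lambda h+\lambda^2
\le e^{\lambda/h+\lambda^2}. \tag{5}
$$

**II: All rounds.** Applying (5) for $t=T,\dots,1$ gives $\mathbb E[(W^T)^{\lambda/\eta}]\le e^{T(\lambda/h+\lambda^2)}$. By Markov's inequality, $(W^T)^{\lambda/\eta}\le e^{T(\lambda/h+\lambda^2)}/\beta$ with probability at least $1-\beta$. On this event, the lower bound in (3) yields
$$
\mathrm{Reg}^T_\Phi\le\frac{\log|\Phi|}{\eta}+\frac Th+\lambda T+\frac{\log(1/\beta)}{\lambda}. \tag{6}
$$
By the choice of $\lambda$, we have $\lambda T=\eta T+\sqrt{T\log(1/\beta)}$, and the last term is at most $\sqrt{T\log(1/\beta)}$. This proves item 1.

**Parameters and running time.** Write $a=\sqrt{\log|\Phi|}$ and $b=\sqrt{\log(1/\beta)}$. With the parameters of item 2, (1) gives
$$
\mathrm{Reg}^T_\Phi\le\sqrt T\,(2a+2b+1).
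$$
(If $|\Phi|=1$, the algorithm does not depend on $\eta$, and we let $\eta\downarrow0$ in (1).)

If $|\Phi|\ge2$ or $\beta\le1/2$, then $1\le1.25\max\{a,b\}$. By Cauchy–Schwarz,
$$
2a+2b+1\le\sqrt{3.25^2+2^2}\,\sqrt{a^2+b^2}\le4\sqrt{a^2+b^2}.
$$
If $|\Phi|=1$ and $\beta\le0.97$, then $a=0$ and $b\ge1/6$, so $2b+1\le8b$.

In each round, updating $p^t$ and its prefix sums takes time $O(|\Phi|)$. Each step of the walk then costs one binary search and one evaluation. This proves item 2.

**Convergence to Φ-equilibrium.** Player $i$ faces the rewards $u^t=u_i(\cdot,x^t_{-i})$. These fit the model of Section 2 because the players randomize independently. Apply item 2 to each player with failure probability $\beta/(2n)\le1/2$. By a union bound, with probability at least $1-\beta$, every player $i$ has regret at most
$$
4\sqrt{T\log\big(2n|\Phi^{\mathcal X_i}|/\beta\big)}\le\varepsilon T.
$$
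After division by $T$, these are the inequalities of Definition 1 for the uniform distribution on the profiles $x^1,\dots,x^T$. This proves item 3. ∎

**Remark 2 (other learning rates).** The learning rate of Hedge is left implicit in [CDL+24], and the conclusion is not sensitive to it. Let $|\Phi|\ge2$ and $\eta=c\sqrt{(\log|\Phi|)/T}$ with $c\in[1/4,4]$, a range that includes the textbook choice $c=\sqrt8$ [CL06]. With $h=\lceil\sqrt T\rceil$, the right side of (1) is at most
$$
\sqrt T\big((c+1/c)a+2b+1\big)\le\sqrt T\,(5.5a+2b)\le6\sqrt{T(a^2+b^2)},
$$
so (2) still holds.

## 4 Discussion and Future Directions

The distribution $p^t$ both weights the potential and drives the walk. For this reason one moment estimate accounts for the learning error and the sampling error together.

**Shorter walks.** The walk enters the proof only through (4). Its length is $\sqrt T$ only so that the term $T/h$ matches the others. It would be interesting to know whether the same regret is attainable, against adaptive adversaries on arbitrary strategy sets, with $\mathrm{poly}(|\Phi|,\log T)$ work per round.

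## A Related Work

**Potential functions.** Analyzing a learner through a potential on its vector of regrets goes back to [Bla56, HM01, CL03]. Greenwald, Li and Marks [GLM06] use polynomial and exponential potentials to bound Φ-regret, for learners that play exact stationary distributions.

**High-probability bounds.** The closest precedent for our treatment of randomness is [LS14, Section 3.4]. For external regret, Luo and Schapire feed realized regrets into a potential and thereby avoid Azuma's inequality. With the exponential potential, their algorithm is tuned to the confidence level. In (5), the dependence on the confidence level is carried by the exponent $\lambda/\eta$, which appears only in the analysis.

**Approximate stationarity.** Averaging along a trajectory to obtain an almost invariant distribution is the Krylov–Bogolyubov construction [KB37]. It was brought to Φ-regret minimization in [ZAFS24], which [CDL+24] credit as the inspiration for their tree. It is also used for concave games in [ADF+26]. Display (4) is this argument for a random walk.

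**Other simplifications.** Farina and Perdomo [FP26] simplify several Φ-regret results through multicalibration, in the different setting of linear losses on convex sets. The proximal regret guarantee for gradient descent in [CDL+24] has been given a short proof by its authors, with the Moreau envelope as the potential [CDL+25].

### A.1 Comparison with the Proof in [CDL+24]

The proof in [CDL+24, Section 3.1] is the only earlier proof of the finite-Φ theorem that we know of. Following [SL07, GGM08], it writes the regret as the external regret of Hedge plus a stationarity error.

One could shorten that proof by substituting (4) for the tree. The result would still rest on two separate exponential-moment arguments: a deterministic one inside the regret theorem for Hedge, and a probabilistic one inside the Hoeffding–Azuma inequality. Each has its own potential, one-step estimate and iteration over the rounds. Section 3.1 has one of each and carries them out in full, with the Jensen step in (5) taking the place of the decomposition and the second argument.

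The decomposition has the advantage that it applies to any external regret minimizer. Our proof is specific to Hedge, as is the theorem.
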